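# Sharp Convergence Rates of Higher Order Matching Pursuit for Low Rank Tensor Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher order matching pursuit learns a low rank tensor by adding one rank-one tensor per iteration. Yang, Mehrkanoon and Suykens showed that it converges linearly. Their guaranteed relative decrease per iteration is an inverse power of the side length, and their loss must be smooth and coercive. We give new selection rules for tensors of any order $N\ge3$, with guarantees in terms of the maximum average degree $d$ of the set of observed positions. For the loss $|t|^p$ with $1<p\le2$, the relative decrease is of order $d^{-\min\{N-1,\,p/(p-1)\}}$, whatever the side lengths. For every continuous nonnegative loss vanishing at zero, it is at least of order $d^{-(N-1)}$. We prove that neither exponent can be improved, even by optimal rank-one updates. The order $1/d$, which cannot be exceeded on any pattern, is attained for all these losses under uniform sampling, and for least squares on every pattern after a reweighting. We also improve the rates for multilinear multitask learning.

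## I. Introduction

Data indexed by several attributes are naturally stored as tensors, and many learning tasks ask for a low rank tensor that fits such data. Two standard examples are tensor completion and multilinear multitask learning (MLMTL) [2]. Matching pursuit [3] suits these tasks. It builds the solution from rank-one tensors, called atoms, so the iteration count controls the rank and only the factors have to be stored.

Yang, Mehrkanoon and Suykens [1] introduced higher order matching pursuit (HoMP) and proved that each iteration multiplies the cost by at most $1-\gamma$. We call $\gamma$ the *gap*. For least squares completion, [1, Theorem 1] gives $\gamma=\rho^2/(n_1n_2)$, where $\rho$ is the approximation ratio of the selection step. For even order $N\ge4$ and side length $n$, the ratio proved there yields $\gamma=n^{-(3N/2-2)}$ at best. The best general bound known to us is $n^{-(N-1)}$, which follows from the best rank-one approximation ratio [4], [5]. Neither bound improves when few entries are observed. For robust losses, [1, Theorem 3] assumes smoothness and coercivity, and loses a further factor $q^2$ that depends on the magnitude of the data.

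In this paper we change the selection step and determine the best possible gap in terms of the sparsity of the observations. Let $d$ be the largest average number of observations per slice in any subtensor. Our contributions are the following.

1. For least squares we obtain a gap of order $1/(d\min\{d,\log n\})$ on every pattern of observations, and never less than $n^{-(N-1)}$. A reweighted cost has gap $1/(4d)$ (Theorems 1 and 2).
2. For $|t|^p$ with $1<p\le2$ we obtain order $d^{-\min\{N-1,\,p/(p-1)\}}$. For every continuous loss we obtain order $d^{-(N-1)}$, with no dependence on the loss or the data (Theorems 4 and 5). Under uniform sampling the order is $1/d$ for every loss (Corollary 1). With $n\log n$ samples, the gap thus rises from $n^{-(N-1)}$ to order $1/\log n$.
3. We prove matching lower bounds (Theorems 6 and 7). Parameter counting suggests a gap of order $1/d$, but the worst-case gap for least squares is $\Theta(d^{-2})$ for every $N\ge3$, and for the absolute loss it is $\Theta(d^{-(N-1)})$.
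4. For MLMTL we obtain a gap that stays bounded below however ill conditioned the tasks are, and that has optimal order for identity designs (Theorem 3 and Corollary 2).

Sect. II states the problems. Sect. III presents the method, related work and the selection rules. Sect. IV proves the convergence rates, Sect. V proves the lower bounds, and Sect. VI concludes.

### A. Preliminaries on tensors

We work in $\mathbb R^{n_1\times\cdots\times n_N}$ with $N\ge3$ and $n=\max_jn_j\ge2$. The CP-rank of a tensor is the least number of rank-one tensors that sum to it. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $N$ and on the exponent $p$ of the loss. We write $p'=p/(p-1)$ and $\beta=1/(p-1)$ for $1<p\le2$, and $p'=\beta=\infty$ for $0<p\le1$.

*1) Observation patterns.* Let $V_1,\dots,V_N$ be the index sets of the modes, taken to be disjoint. Elements of their union $V$ are called vertices. An entry $e=(e_1,\dots,e_N)$ contains one vertex from each mode. A rank-one tensor is given by numbers $(x_v)_{v\in V}$ through $\mathcal S_e=\prod_{v\in e}x_v$; the zero tensor is allowed.

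A pattern is a nonempty set $\Omega$ of entries. For $U\subseteq V$, let $\Omega[U]$ consist of the entries of $\Omega$ with all vertices in $U$. Define
$$
d=\max_{\emptyset\ne U\subseteq V}\frac{N|\Omega[U]|}{|U|},\qquad
\Delta=\min_j\max_{v\in V_j}|\{e\in\Omega:v\in e\}| .
$$
Then $1\le d\le N\Delta$ and $\Delta\le n^{N-1}$. The maximum average degree $d$ can be computed once, in polynomial time, by submodular minimization. Our algorithms may also use any upper bound in its place.

*2) Layers.* We use the partition of Barenboim and Elkin [6]. Put $U_1=V$, and let $U_{a+1}$ consist of the vertices that lie in more than $2d$ entries of $\Omega[U_a]$. The definition of $d$ gives $|U_{a+1}|\le|U_a|/2$. Hence the layer $h(v)=\max\{a:v\in U_a\}$ is at most $H=\lfloor\log_2(2Nn)\rfloor$. Set
$$
\Omega_v=\{e\in\Omega:\ v\in e,\ h(u)\ge h(v)\text{ for all }u\in e\}.
$$
Then $|\Omega_v|\le2d$, and every $e\in\Omega$ belongs to $\Omega_v$ for a vertex $v\in e$ of smallest layer.

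## II. Low Rank Tensor Learning Formulation

As in [1], we seek a tensor $\mathcal W$ of small CP-rank and small cost $F(\mathcal W)$. We write $F^*$ for the infimum of $F$ over all tensors. A *loss* is any function $\ell:\mathbb R\to[0,\infty)$ with $\ell(0)=0$. Least squares means $\ell(t)=t^2/2$.

### A. Tensor completion

Given data $\mathcal B$ on $\Omega$, the cost is
$$
F(\mathcal W)=\sum_{e\in\Omega}\ell(\mathcal R_e),\qquad \mathcal R=(\mathcal W-\mathcal B)_\Omega .
$$
Here $F^*=0$.

### B. Multilinear multitask learning

There are $T=n_2\cdots n_N$ tasks $t=(t_2,\dots,t_N)$. Task $t$ has a design matrix $\mathbf X^t\in\mathbb R^{m_t\times D}$, where $D=n_1$, and responses $\mathbf y^t$. Its weight vector $\mathbf w^t$ is the corresponding mode-1 fiber of $\mathcal W$. The cost is
$$
F(\mathcal W)=\sum_tf_t(\mathbf w^t),\qquad
f_t(\mathbf w)=\frac1{m_t}\sum_{i=1}^{m_t}\ell\big((\mathbf X^t\mathbf w-\mathbf y^t)_i\big).
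$$
We put $\bar n=\max_{j\ge2}n_j$ and $m_{\max}=\max_tm_t$.

## III. Higher Order Matching Pursuit

> **Algorithm 1.** Start from $\mathcal W^{(0)}=0$. For $k=0,1,\dots$:
>
> - Select a rank-one tensor $\mathcal S^{(k)}$.
> - Choose $\mathcal W^{(k+1)}$ in the span of the selected atoms so that
> $$F(\mathcal W^{(k+1)})\le\min\{F(\mathcal W^{(k)}),\,F(\mathcal W^{(k)}+\mathcal S^{(k)})\}.\tag{1}$$

The three least squares updates of [1] satisfy (1). They are exact line search (HoMP-LS), minimization over the span of the iterate and the atom (HoRMP-LS), and minimization over the span of all atoms (HoOMP-LS). For a general loss it suffices to keep the better of the two tensors on the right of (1). The CP-rank of $\mathcal W^{(k)}$ is at most $k$.

Our atoms are random. We say that the algorithm *has gap* $\gamma$ if, conditionally on the past,
$$
\mathbb E\,F(\mathcal W^{(k+1)})-F^*\le(1-\gamma)\big(F(\mathcal W^{(k)})-F^*\big)\quad\text{for all }k.
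$$

In [1] the atom approximately attains the spectral norm of the gradient. That rule cannot give a gap depending only on $d$. On the diagonal pattern, where $d=\Delta=1$, take residuals of distinct but nearly equal magnitudes. The spectral norm is attained at a single entry, and fitting it removes about $1/n$ of the cost. Yet one rank-one tensor fits all the data.

### A. Related work

Wang et al. [7] proved linear convergence of rank-one pursuit for matrix completion, and [1] extended this to tensors. Qi [4] related greedy rank-one updates to the smallest ratio of the spectral norm to the Frobenius norm. For equal side lengths this ratio has order $n^{-(N-1)/2}$; see [5]. Locatello et al. [8] gave linear rates for general dictionaries in terms of a directional width, which for rank-one tensors is the same ratio. We instead control the size of the atom on the observed entries.

For matrices, Yao and Kwok [9] treat nonsmooth convex costs with sublinear rates, and Khanna et al. [10] obtain guarantees under restricted strong convexity. Bhaskara et al. [11] prove additive error bounds for a greedy weighted method that fits a separate coefficient to each column, much as we fit one to each slice. Sparsity of the pattern is also known to bound the generic completion rank of a matrix; see [12]. Such rank bounds do not concern the progress of a single update.

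Several of our tools are borrowed. Contraction with random signs is standard in tensor optimization, for example in [13], and isolation by subsampling goes back to [14]. Our reweighting is in the spirit of proportional allocation [15], which was analyzed on uniformly sparse graphs in [16]. Theorem 6 is a standard use of Warren's theorem [17], as in [18]. The pattern in Theorem 7 has levels of geometrically growing size, a device familiar from [19], and its analysis uses expander mixing [20].

### B. Efficiently computing the selection step

We use two subroutines. Once the layers are known, each call takes $O(|\Omega|+n)$ arithmetic operations and evaluations of powers.

The first is for differentiable losses. It needs a mode $j$, a set $U\subseteq V$ and a number $\Lambda$, drawn by one of three rules.

- **(a)** Take a mode $j$ attaining $\Delta$, $U=V$ and $\Lambda=\Delta$.
- **(b)** Choose $j$ and $a\in\{1,\dots,H\}$ uniformly. Let $U$ consist of the vertices of $V_j$ in layer $a$ and the vertices outside $V_j$ in layers at least $a$. Take $\Lambda=2d$.
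- **(c)** Choose $j$ uniformly and mark each vertex of $V_j$ independently with probability $1/(4Nd)$. Call $u\notin V_j$ *blocked* if some $f\in\Omega_u$ has $f_j$ marked and $h(f_j)>h(u)$. Let $U$ consist of the marked vertices and the unblocked vertices outside $V_j$. Take $\Lambda=2d$.

For $1<p\le2$ we use the rule corresponding to the smallest of the three terms in
$$
\Phi_p=\min\{\Delta^\beta,\ NH(2d)^\beta,\ 8N^2d(2d)^\beta\}.
$$

> **Subroutine 1: SignAtom$(\mathcal G,p)$**, for $\mathcal G\in\mathbb R^\Omega$.
>
> 1. Draw $(j,U,\Lambda)$ and put $x_u=0$ for $u\notin U$.
> 2. For $u\in U\setminus V_j$, let the $x_u$ be independent uniform signs.
> 3. For $e\in\Omega[U]$, put $\sigma_e=\prod_{u\in e\setminus V_j}x_u$ and $t_e=\operatorname{sgn}(\mathcal G_e)\,|\mathcal G_e/\Lambda|^\beta$.
> 4. For $v\in U\cap V_j$, put $x_v=-\sum_{e\in\Omega[U],\,e_j=v}\sigma_et_e$. Return the rank-one tensor $\mathcal S$ given by $x$.

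**Proposition 1.** *The output of Subroutine 1 satisfies*
$$
\mathbb E\sum_{e\in\Omega}\Big(\mathcal G_e\mathcal S_e+\frac{|\mathcal S_e|^p}{p}\Big)
\le-\frac1{\Phi_p}\sum_{e\in\Omega}\frac{|\mathcal G_e|^{p'}}{p'}.\tag{2}
$$

*Proof.* We first check that each $v\in U\cap V_j$ lies in at most $\Lambda$ entries of $\Omega[U]$. This is clear for (a). Under (b), these entries belong to $\Omega_v$. The same holds under (c). Otherwise such an entry $f$ has a vertex $u$ of smallest layer with $h(u)<h(v)$. Then $f\in\Omega_u$, so $u$ is blocked, contradicting $f\in\Omega[U]$.

Condition on $(j,U)$. The atom vanishes on $\Omega\setminus\Omega[U]$. Distinct entries $e,f$ with $e_j=f_j$ differ in another mode, so $\mathbb E\sigma_e\sigma_f=0$. For $e\in\Omega[U]$ we therefore have $\mathbb E\mathcal S_e=-t_e$. Since $p\le2$, we also have
$$
\mathbb E|\mathcal S_e|^p\le\big(\mathbb Ex_{e_j}^2\big)^{p/2}
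=\Big(\sum_ft_f^2\Big)^{p/2}\le\sum_f|t_f|^p,
$$
where $f$ ranges over the entries of $\Omega[U]$ with $f_j=e_j$. The conditional expectation of the sum on the left of (2) is thus at most
$$
\sum_{e\in\Omega[U]}\Big(-\mathcal G_et_e+\frac\Lambda p|t_e|^p\Big)
=-\Lambda^{-\beta}\sum_{e\in\Omega[U]}\frac{|\mathcal G_e|^{p'}}{p'}.
$$

It remains to bound the probability that a given $e\in\Omega$ lies in $\Omega[U]$. It is $1$ under (a). Let $v\in e$ have smallest layer. Under (b) it suffices to draw the mode and layer of $v$, which has probability $1/(NH)$.

Under (c), the mode of $v$ is drawn and $v$ is marked with probability $1/(4N^2d)$. The other vertices of $e$ can be blocked only through at most $2d(N-1)$ vertices of $V_j$. These have layer greater than $h(v)$, so they differ from $v$. With conditional probability at least $1/2$ none is marked. Hence $\Pr(e\in\Omega[U])\ge1/(8N^2d)$, and (2) follows. ∎

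The second subroutine uses no derivatives. It cancels some residuals exactly and leaves the others almost unchanged.

> **Subroutine 2: IsolatingAtom$(\mathcal R)$.** The parameters are a mode $j$, a probability $\pi$, positive numbers $y_u$ for $u\notin V_j$, and sets $A_v\subseteq\Omega$ of entries containing $v$, for $v\in V_j$.
>
> 1. Mark each $u\notin V_j$ independently with probability $\pi$. Put $x_u=y_u$ if $u$ is marked, and $x_u=0$ otherwise.
> 2. Call an entry *live* if all its vertices outside $V_j$ are marked.
> 3. If $A_v$ has exactly one live entry $e$, call $e$ *isolated* and put $x_v=-\mathcal R_e/\prod_{u\in e\setminus\{v\}}x_u$. Otherwise put $x_v=0$. Return the rank-one tensor $\mathcal S$ given by $x$.

Let $\operatorname{dist}(e,f)$ be the number of modes in which $e$ and $f$ differ.

**Proposition 2.** *Every isolated entry has $\mathcal S_e=-\mathcal R_e$. Moreover:*

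*1) Choose $j$ uniformly, and take $\pi=1/(4d)$, $A_v=\Omega_v$ and $y_u=\varepsilon^{N^{H-h(u)}}$ with $0<\varepsilon<1$. Each $e\in\Omega$ is isolated with probability at least $1/(2N(4d)^{N-1})$. Each $f\in\Omega$ that is not isolated has $|\mathcal S_f|\le\varepsilon\max_e|\mathcal R_e|$.*

*2) Fix $j$, take $y_u=1$, and let $A_v$ contain all entries of $\Omega$ through $v$. Suppose that*
$$
\sum_{f\in\Omega\setminus\{e\},\ f_j=e_j}\pi^{\operatorname{dist}(e,f)}\le\frac12\quad\text{for all }e\in\Omega.\tag{3}
$$
*Then each $e\in\Omega$ is isolated with probability at least $\pi^{N-1}/2$, and $\mathcal S$ vanishes on the entries of $\Omega$ that are not isolated.*

*Proof.* The first assertion is the definition of $x_v$. An entry $e\in A_v$ is live with probability $\pi^{N-1}$. Given this, another $f\in A_v$ is live with probability $\pi^{\operatorname{dist}(e,f)}\le\pi$. In both cases these probabilities sum to at most $1/2$. This proves the probability bounds, the factor $1/N$ in 1) accounting for the choice of the mode.

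Suppose that $f\in\Omega$ is not isolated and $\mathcal S_f\ne0$, and put $v=f_j$. Then $f$ is live and $A_v$ contains an isolated entry $e\ne f$, so $f\notin A_v$. This is impossible in 2). In 1), it means that $f$ has a vertex of layer less than $h(v)$. With $s=N^{H-h(v)}\ge1$ we get
$$
\prod_{u\in f\setminus\{v\}}y_u\le\varepsilon^{Ns},\qquad
\prod_{u\in e\setminus\{v\}}y_u\ge\varepsilon^{(N-1)s}.
$$
Hence $|\mathcal S_f|\le\varepsilon|\mathcal R_e|$. ∎

**Remark 1.** Within each mode, these proofs use only pairwise independence of the signs and of the marks. Round the marking probabilities down to powers of two, which costs a factor depending only on $N$. Standard sample spaces [21] then give $n^{O(N)}$ candidate atoms. Taking the best one makes the completion guarantees below deterministic.

## IV. Convergence Rate Analysis

### A. Least squares

#### 1) Tensor completion

**Theorem 1 (Linear convergence rate for tensor completion).** *Let $\ell(t)=t^2/2$, and select atoms by SignAtom$(\mathcal R^{(k)},2)$. For every pattern and all data, HoMP-LS, HoRMP-LS and HoOMP-LS have gap*
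$$
\frac1{\min\{\Delta,\ 2NHd,\ 16N^2d^2\}}.
$$

*Proof.* We have $F(\mathcal W+\mathcal S)-F(\mathcal W)=\sum_{e\in\Omega}(\mathcal R_e\mathcal S_e+\mathcal S_e^2/2)$. By (2), its expectation is at most $-F(\mathcal W)/\Phi_2$. Now apply (1). ∎

Sect. V shows that the denominator cannot in general be reduced to $O(d)$. This becomes possible if progress is measured by a weighted cost with the same minimizers,
$$
F_w(\mathcal W)=\frac12\sum_{e\in\Omega}w_e\mathcal R_e^2 .
$$

**Theorem 2 (Linear convergence rate after reweighting).** *Let $b=\lceil\log_2(8N)\rceil$. From $\Omega$ alone one can compute, in polynomial time, weights $1\le w_e\le(2|\Omega|^2)^b$ for which Algorithm 1 applied to $F_w$ has gap $1/(4d)$, with atoms computed in linear time. In particular,*
$$
\mathbb E\,F(\mathcal W^{(k)})\le(2|\Omega|^2)^b\Big(1-\frac1{4d}\Big)^kF(0).
$$

*Proof.* Put
$$
\theta=\frac N{4d},\qquad w(v)=\sum_{e\ni v}w_e,\qquad c_e=\sum_{v\in e}\frac{w_e}{w(v)}.
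$$
Start from $w\equiv1$. As long as some entry has $c_e<\theta$, double its weight. This at most doubles $c_e$ and increases no other $c_f$. So at all times
$$
w_e>1\quad\Longrightarrow\quad c_e<2\theta.\tag{4}
$$

We bound the weights at an arbitrary time. Let $E_i=\{e:w_e\ge2^i\}$ and $r=(3/2)^{1/b}\le4/3$. Let $a\ge0$ maximize $r^a|E_a|$, and suppose that $a>b$. The set $U$ of vertices covered by $E_a$ has $|U|\ge N|E_a|/d=4\theta|E_a|$. By (4), every $v\in U$ has $w(v)\ge2^a/(2\theta)$.

Apply (4) to the entries of $E_{a-b}$, and this lower bound on $w(v)$ to the other entries. We obtain
$$
\begin{aligned}
|U|=\sum_{v\in U}\sum_{e\ni v}\frac{w_e}{w(v)}
&\le2\theta|E_{a-b}|+2\theta N\sum_{b<s\le a}2^{-s}|E_{a-s}|\\
&\le2\theta|E_a|\Big(r^b+N\sum_{s>b}(r/2)^s\Big)\\
&\le2\theta|E_a|\Big(\frac32+3N2^{-b}\Big)<4\theta|E_a|.
\end{aligned}
$$
This contradiction shows that $a\le b$. Thus $E_i\ne\emptyset$ implies $r^i\le r^b|\Omega|$, and so $i\le b(1+2\log_2|\Omega|)$. This is the stated bound on the weights. The process therefore stops after at most $b|\Omega|(1+2\log_2|\Omega|)$ doublings, with $c_e\ge\theta$ for all $e$.

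To select an atom, choose a uniform mode $j$ and independent uniform signs on $V\setminus V_j$. Define $\sigma_e$ as in Subroutine 1. For $v\in V_j$ put
$$
x_v=-\frac1{w(v)}\sum_{e\ni v}w_e\sigma_e\mathcal R_e,
$$
with $x_v=0$ for an empty slice. Adding this atom decreases $F_w$ by $\frac12\sum_{v\in V_j}w(v)x_v^2$. The expected decrease is
$$
\frac1{2N}\sum_{e\in\Omega}c_ew_e\mathcal R_e^2\ge\frac\theta NF_w=\frac{F_w}{4d}.
$$
The last assertion follows from $F\le F_w\le(\max_ew_e)F$. ∎

Thus $O(d\log(n/\epsilon))$ atoms reduce the expected cost to $\epsilon F(0)$ on every pattern.

#### 2) Multilinear multitask learning

Let $\mathbf C_t=(\mathbf X^t)^\top\mathbf X^t/m_t$, and assume that these matrices are not all zero. Let $\tau=\max_t\operatorname{tr}\mathbf C_t$, and let $\nu$ be the smallest nonzero eigenvalue of any $\mathbf C_t$.

**Theorem 3 (Linear convergence rate for MLMTL).** *For least squares and arbitrary designs, atoms can be selected in polynomial time so that Algorithm 1 has gap*
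$$
\frac1T\max\Big\{1,\frac{\bar n\nu}{3\tau}\Big\}.\tag{5}
$$

*Proof.* The first term comes from greedy block coordinate descent. Choose the task with the largest excess $f_t(\mathbf w^t)-\min f_t$, and move $\mathbf w^t$ to a minimizer. A change in one fiber has rank one, and this change removes at least $1/T$ of $F-F^*$.

For the second term, let $j\ge2$ have $n_j=\bar n$, and put $\mathbf g_t=\nabla f_t(\mathbf w^t)$. Draw $\mathbf u\in\{\pm1\}^D$ uniformly. Draw independent signs for the vertices of the task modes other than $j$, and let $\sigma_t$ be their product along $t$. For a step size $\eta>0$ put
$$
s_t=-\eta\,\sigma_t\sum_{t':\,t'_j=t_j}\sigma_{t'}\langle\mathbf g_{t'},\mathbf u\rangle .
$$
The tensor with fibers $s_t\mathbf u$ has rank one, and
$$
f_t(\mathbf w^t+s_t\mathbf u)\le f_t(\mathbf w^t)+s_t\langle\mathbf g_t,\mathbf u\rangle+\tfrac12s_t^2\,\mathbf u^\top\mathbf C_t\mathbf u.\tag{6}
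$$
Given $\mathbf u$, the variable $s_t$ has mean $-\eta\langle\mathbf g_t,\mathbf u\rangle$ and second moment $\eta^2\sum_{t':\,t'_j=t_j}\langle\mathbf g_{t'},\mathbf u\rangle^2$. Random signs satisfy $\mathbb E\langle\mathbf a,\mathbf u\rangle^2\langle\mathbf b,\mathbf u\rangle^2\le3\|\mathbf a\|^2\|\mathbf b\|^2$. Diagonalizing $\mathbf C_t$ gives
$$
\mathbb E\big[\langle\mathbf g_{t'},\mathbf u\rangle^2\,\mathbf u^\top\mathbf C_t\mathbf u\big]\le3\tau\|\mathbf g_{t'}\|^2.
$$
Exactly $T/\bar n$ tasks share each index in mode $j$. The expected decrease is therefore at least
$$
\Big(\eta-\frac{3\tau T}{2\bar n}\eta^2\Big)\sum_t\|\mathbf g_t\|^2.
$$
Take $\eta=\bar n/(3\tau T)$ and use
$$
\|\mathbf g_t\|^2\ge2\nu\big(f_t(\mathbf w^t)-\min f_t\big),\tag{7}
$$
which also follows by diagonalizing $\mathbf C_t$. ∎

The gap stated in [1, Theorem 2] is at most $\rho\lambda_{\min}/(n_1n_2\lambda_{\max}T)$, where the eigenvalues of all $\mathbf X^t(\mathbf X^t)^\top$ must lie in $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$.

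### B. General loss functions

**Assumption 1.** The loss is differentiable, and there are $1<p\le2$ and $\mu>0$ such that:

1. $\ell(t+s)\le\ell(t)+\ell'(t)s+|s|^p/p$ for all $s,t$;
2. $|\ell'(t)|^{p'}/p'\ge\mu\ell(t)$ whenever $\ell(t)\le c_0$, where $c_0=F(0)$ for completion and $c_0=m_{\max}F(0)$ for MLMTL.

The losses of [1] have a 1-Lipschitz derivative, satisfy $\ell(t)\le t^2/2$, and have $\ell'(t)/t\ge q>0$ on this level set. They meet Assumption 1 with $p=2$ and $\mu=q^2$. The loss $|t|^p/(2p)$ meets it with $\mu=2^{1-p'}(p-1)$, since its derivative is $(p-1)$-Hölder with constant at most $1$. Multiplying a loss by a positive constant does not affect the gap.

#### 1) Tensor completion with a general loss

**Theorem 4 (Linear convergence for a differentiable loss).** *Under Assumption 1, Algorithm 1 with atoms SignAtom$(\nabla F(\mathcal W^{(k)}),p)$ has gap $\mu/\Phi_p$.*

*Proof.* By (1), every residual satisfies $\ell(\mathcal R_e)\le F(0)$. Assumption 1 and (2) give
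$$
\mathbb EF(\mathcal W+\mathcal S)\le F(\mathcal W)-\frac1{\Phi_p}\sum_{e\in\Omega}\frac{|\ell'(\mathcal R_e)|^{p'}}{p'}
\le\Big(1-\frac\mu{\Phi_p}\Big)F(\mathcal W).\qquad∎
$$

For the losses of [1], this replaces $q^2\rho^2/(n_1n_2)$ by $q^2/\Phi_2$. (Theorems 2–4 of [1] are printed with $\rho$, but their proofs square the inequality defining $\rho$ and so give $\rho^2$.)

The next theorem removes the dependence on the loss. It covers the absolute loss, quantile losses, $|t|^p$ with $p<1$, and bounded losses such as Tukey's.

**Theorem 5 (Linear convergence for every continuous loss).** *For every continuous loss, every pattern and all data, Algorithm 1 with atoms from Subroutine 2 has gap*
$$
\frac1{4N(4d)^{N-1}}.
$$

*Proof.* Use the parameters of Proposition 2, part 1. Let $Z$ be the sum of $\ell(\mathcal R_e)$ over the isolated entries. It does not depend on $\varepsilon$, and
$$
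\mathbb EZ\ge\frac{F(\mathcal W)}{2N(4d)^{N-1}}.
$$
If $Z=0$, take the zero atom. Otherwise, Proposition 2 and continuity give $F(\mathcal W+\mathcal S)\to F(\mathcal W)-Z$ as $\varepsilon\to0$. Halve $\varepsilon$ until the decrease is at least $Z/2$, and apply (1). ∎

**Corollary 1 (Linear convergence under uniform sampling).** *Let all side lengths equal $n$. Observe each entry independently with probability $\delta/n^{N-1}$, where $\log n\le\delta\le n^{N-1}$. With probability tending to one as $n\to\infty$, we have $d=\Theta(\delta)$, and Subroutine 2 gives a gap $c_N/\delta$ simultaneously for all losses and all data. Here $c_N>0$ depends only on $N$.*

*Proof.* Put $r=N-1$ and $C=\max\{2^r\mathrm e^2,\,2r(N+1)\}$. For any entry $e$, observed or not, and $1\le i\le r$, let $a_i(e)$ count the $f\in\Omega$ with $f_1=e_1$ and $\operatorname{dist}(e,f)=i$. This is a binomial variable with mean at most $2^r\delta n^{i-r}\le2^r\delta^{i/r}$. For $t=C\delta^{i/r}$, the Chernoff bound gives
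$$
\Pr(a_i(e)\ge t)\le\big(\mathrm e\,\mathbb Ea_i(e)/t\big)^t\le\mathrm e^{-t}.
$$
If $i=r$ or $\delta\ge\sqrt n$, then $t\ge C\log n/(2r)\ge(N+1)\log n$. Otherwise the mean is at most $2^rn^{-1/2}$, and the middle expression is at most $n^{-C/2}\le n^{-N-1}$.

By a union bound, $a_i(e)\le C\delta^{i/r}$ for all $e$ and $i$ with probability at least $1-r/n$. Then (3) holds with $j=1$ and $\pi=\delta^{-1/r}/(4C)$. Proposition 2, part 2, gives the gap $1/(2(4C)^r\delta)$. On the same event, $d\le N\Delta\le N(1+rC\delta)$. Finally, $d\ge|\Omega|/n\ge\delta/2$ with probability tending to one. ∎

#### 2) Multilinear multitask learning with a general loss

**Corollary 2 (Linear convergence for MLMTL with a general loss).** *Suppose, as in [1, Theorem 4], that $\mathbf X^t(\mathbf X^t)^\top\succeq\lambda_{\min}\mathbf I\succ0$ for all $t$. The gap $1/T$ is attained for every loss. Under Assumption 1 with $p=2$, the gap (5) is attained with $\nu=\mu\lambda_{\min}/m_{\max}$.*

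*Proof.* Each system $\mathbf X^t\mathbf w=\mathbf y^t$ is solvable, and a solution attains $\min f_t=0$. So the first atom in the proof of Theorem 3 is available for every loss. Under Assumption 1, inequality (6) still holds. So does (7), since, with $\mathbf r=\mathbf X^t\mathbf w^t-\mathbf y^t$,
$$
\|\mathbf g_t\|^2\ge\frac{\lambda_{\min}}{m_t^2}\sum_i\ell'(r_i)^2\ge\frac{2\mu\lambda_{\min}}{m_t}f_t(\mathbf w^t).
$$
The rest of that proof is unchanged. ∎

**Remark 2.** Like the theorems of [1], these results concern the cost on the observed data. They do not guarantee recovery of unobserved entries. In Theorem 5 the factors can have widely different scales, and the number of trials for $\varepsilon$ depends on the loss and the residual.

## V. Optimality of the Rates

### A. A bound for every pattern

**Theorem 6 (No pattern allows a gap above order $1/d$).** *Let the loss be even and nondecreasing on $[0,\infty)$, with $\ell(1)>0$. Every pattern carries data with $F(0)>0$ such that $F(\mathcal W)\ge F(0)/4$ whenever $\mathcal W$ has CP-rank at most $d/(32N^2)$. Hence any gap valid for all data on the pattern is $O(1/d)$.*

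*Proof.* Let $K=\lfloor d/(32N^2)\rfloor$. The case $K=0$ is trivial. Let $U$ attain $d$, and put $M=|\Omega[U]|$ and $x=M/(K|U|)\ge32N$.

Warren's theorem [17] states that $M$ real polynomials of degree at most $N$ in $P\le M$ variables realize at most $(4\mathrm eNM/P)^P$ sign vectors in $\{\pm1\}^M$. The entries in $\Omega[U]$ of a sum of $K$ rank-one tensors are such polynomials, with $P=K|U|$. They realize at most $(4\mathrm eNx)^{M/x}<\mathrm e^{M/8}$ sign vectors.

By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most a fraction $\mathrm e^{-M/8}$ of $\{\pm1\}^M$. So some sign vector $\mathcal B$ is farther than $M/4$ from every realized one. Extend it by zero to $\Omega$, so that $F(0)=M\ell(1)$.

If $\mathcal W$ has rank at most $K$, a small perturbation of its factors makes all entries nonzero and preserves the nonzero signs. Therefore $\mathcal W_e\mathcal B_e\le0$ at more than $M/4$ entries of $\Omega[U]$, and each of these costs at least $\ell(1)$. A gap $\gamma$ must consequently satisfy $(1-\gamma)^K\ge1/4$. ∎

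Thus Corollary 1 has optimal order, and Theorem 1 is within a factor $O(\min\{d,\log n\})$ of optimal on each pattern. MLMTL with $\mathbf X^t=\mathbf I$ is completion on the full pattern, where $d\ge DT/n$. In that case (5) is at least $n/(3DT)$, so it also has optimal order.

### B. Patterns on which every rank-one update is slow

The hard patterns combine two obstacles. A hierarchy of $L$ levels in mode 2 allows an atom to help in only about a fraction $1/L$ of the slices, weighted by cost. Observed zeros along the remaining modes limit the gain within those slices. We first construct the hierarchy.

Fix integers $1\le L\le m$. Let $b=16L^2$; if $m\ge L^4$, the choice $b=64$ is also allowed.

**Proposition 3.** *There is a set $X$ of at most $mb^L$ points, with a depth function, a symmetric reflexive relation $\sim$, and positive masses $\omega(x)$ of total $L$, having the following properties.*

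*1) Distinct related points have different depths. Each point is related to at most $6m$ points of smaller depth.*

*2) For any $z:X\to[0,\infty)$, put $g(x)=z(x)/\sum_{y\sim x}z(y)$, with $0/0=0$. Then for all $t>0$,*
$$
\omega\{x:g(x)\ge t\}\le3+\frac2{\sqrt{tm}}.\tag{8}
$$

*Proof.* Write $\mathbf J$ for the all-ones matrix. We first find $Q\le4m$ and symmetric $Q\times Q$ zero-one matrices $\mathbf G_s$, $1\le s<L$, with constant row sums $d_s$, such that
$$
\sum_sd_s\le6m,\qquad d_s\ge m\,4^sb^{-s/2},\qquad
\Big\|\frac{\mathbf G_s}{d_s}-\frac{\mathbf J}Q\Big\|_2\le\frac1L.\tag{9}
$$
For $b=16L^2$, take $Q=\lceil m/L\rceil$ and $\mathbf G_s=\mathbf J$.

For $b=64$ we use the classical polarity graphs. Take a prime $P\in[\sqrt m,2\sqrt m]$ and $Q=P^2$. For $c\in\mathbb F_P$, let $\mathbf M_c$ be the indicator matrix of the pairs $(u,v),(u',v')\in\mathbb F_P^2$ with $uu'+v+v'=c$. These matrices are symmetric, have row sums $P$, and have disjoint supports. Counting common neighbors gives $\mathbf M_c^2=P\mathbf I+\mathbf J-\mathbf E$, where $\mathbf E\succeq0$ is the indicator of $u=u'$. Hence
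$$
\|\mathbf M_c/P-\mathbf J/Q\|_2\le P^{-1/2}\le1/L.
$$
Let $\mathbf G_s$ be a sum of $\lceil P/2^s\rceil$ distinct matrices $\mathbf M_c$. Then $d_s\ge m2^{-s}$ and $\sum_sd_s\le P^2+LP\le6m$, so (9) holds.

Now take the complete $b$-ary tree with depths $0,\dots,L-1$. A point of $X$ is a node together with one of $Q$ labels. A point at depth $a$ has mass $1/(Qb^a)$. Two distinct points are related if one node is an ancestor of the other at distance $s\ge1$ and their labels are adjacent in $\mathbf G_s$. Each depth has mass $1$. The size bound and part 1 follow at once.

For part 2, let $Y=\{x:g(x)\ge t\}$, and note that $z>0$ on $Y$. Choose a uniformly random path from the root to a leaf. Let $\eta_a$ be the fraction of labels at its depth-$a$ node that give points of $Y$, and put $\omega_a=\mathbb E\eta_a$. Then $Y$ has $Qb^a\omega_a$ points at depth $a$, and $\omega(Y)=\sum_a\omega_a$.

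Let $\mathcal P$ be the set of related pairs $(x,y)\in Y^2$ at depths $a$ and $a+s$. By the Cauchy–Schwarz inequality and the definition of $Y$,
$$
|\mathcal P|^2\le\sum_{\mathcal P}\frac{z(y)}{z(x)}\ \sum_{\mathcal P}\frac{z(x)}{z(y)}
\le\frac{Qb^a\omega_a}t\cdot\frac{Qb^{a+s}\omega_{a+s}}t.
$$
The spectral bound in (9), applied to each node at depth $a+s$ and its ancestor at depth $a$, gives
$$
|\mathcal P|\ge b^{a+s}Qd_s\,\mathbb E\Big[\eta_a\eta_{a+s}-\frac1L\sqrt{\eta_a\eta_{a+s}}\Big].
$$
We also have $\mathbb E\eta_a\eta_{a+s}\le\mathbb E\sqrt{\eta_a\eta_{a+s}}\le\sqrt{\omega_a\omega_{a+s}}$. Together these inequalities give $\mathbb E\eta_a\eta_{a+s}\le\kappa_s\sqrt{\omega_a\omega_{a+s}}$, where
$$
\kappa_s=\min\Big\{1,\frac1L+\frac{b^{-s/2}}{td_s}\Big\}\le\frac1L+\frac{2^{-s}}{\sqrt{tm}}.
$$
The last step uses (9) and $\min\{1,u\}\le\sqrt u$. Since $\sum_a\sqrt{\omega_a\omega_{a+s}}\le\omega(Y)$, we conclude that
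$$
\omega(Y)^2\le\mathbb E\Big(\sum_a\eta_a\Big)^2\le\omega(Y)\Big(1+2\sum_{s=1}^{L-1}\kappa_s\Big).
$$
This proves (8). ∎

**Theorem 7 (Slow patterns).** *Let $\ell(t)=|t|^p$ with $0<p\le2$, and put $\alpha=\min\{N-2,\beta\}$. For $L,m,b$ as above, there are a pattern with $d\le N(N+4)m$ and $n\le m^{N-1}b^L$, and nonzero data, such that every rank-one tensor $\mathcal S$ satisfies*
$$
F(\mathcal S)\ge\Big(1-\frac{2^{N+2}}{Lm^\alpha}\Big)F(0).
$$

*Proof.* Let $I=\{1,\dots,m\}^{N-2}$, with elements $i=(i_3,\dots,i_N)$. Let $V_1$ and $V_2$ be copies of $X\times I$, and let $V_3,\dots,V_N$ be copies of $\{1,\dots,m\}$. In the slice of $(x,i)\in V_1$ we observe:

- the *central* entry $((x,i),(x,i),i)$, with value $\omega(x)^{1/p}$;
- the entries $((x,i),(y,i),i)$ with $y\sim x$ and $y\ne x$, with value $0$;
- the entries $((x,i),(x,i),i')$ where $i'$ differs from $i$ in exactly one coordinate, with value $0$.

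Thus $F(0)=L|I|$. Charge an entry of the second kind to its mode-2 vertex if $y$ is deeper than $x$. Charge every other entry to its mode-1 vertex. By Proposition 3, a vertex is charged at most $1+6m+(N-2)(m-1)\le(N+4)m$ times. So $|\Omega[U]|\le(N+4)m|U|$ for all $U$, which proves the bound on $d$.

Let $\mathcal S=\mathbf a_1\otimes\cdots\otimes\mathbf a_N\ne0$. For $i\in I$, let $g_i$ be the function of Proposition 3 for $z(y)=|\mathbf a_2(y,i)|^p$. Put
$$
\zeta_j(c)=\frac{|\mathbf a_j(c)|^p}{\sum_{c'=1}^m|\mathbf a_j(c')|^p}\quad(j\ge3),\qquad
\zeta(i)=\min_{j\ge3}\zeta_j(i_j).
$$

Consider the slice $(x,i)$. If $\mathcal S$ vanishes at its central entry, its cost does not decrease. Otherwise write the central value of $\mathcal S$ as $s\,\omega(x)^{1/p}$. The cost of the slice is then $\omega(x)(|1-s|^p+A|s|^p)$, where
$$
A=\Big(\frac1{g_i(x)}-1\Big)+\sum_{j=3}^N\Big(\frac1{\zeta_j(i_j)}-1\Big).
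$$
All the summands are nonnegative, so $1/(1+A)\le\min\{g_i(x),\zeta(i)\}$.

The relative decrease $1-|1-s|^p-A|s|^p$ is always at most $1$. Suppose that $A\ge1$. For $p\le1$ the decrease is nonpositive, by subadditivity of $|t|^p$. For $p>1$, convexity bounds it by
$$
p|s|-A|s|^p\le(p-1)A^{-\beta}\le A^{-\alpha}.
$$
Since $\alpha\ge1$, in all cases the relative decrease is at most
$$
\Big(\frac2{1+A}\Big)^\alpha\le2^\alpha\zeta(i)^{\alpha-1}\min\{g_i(x),\zeta(i)\}.
$$

Integrating (8) over $0<t\le\zeta$ gives
$$
\sum_x\omega(x)\min\{g_i(x),\zeta\}\le3\zeta+4\sqrt{\zeta/m}\le7\max\{\zeta,1/m\}.
$$
The slices with a given $i$ therefore gain at most $7\cdot2^\alpha(\zeta(i)^\alpha+m^{-\alpha})$ in total. Each $\zeta_j$ has average $1/m$, and $\alpha\le N-2$. By Jensen's inequality,
$$
\frac1{|I|}\sum_{i\in I}\zeta(i)^\alpha
\le\prod_{j=3}^N\Big(\frac1m\sum_{c=1}^m\zeta_j(c)^{\alpha/(N-2)}\Big)\le m^{-\alpha}.
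$$
Hence $F(0)-F(\mathcal S)\le14\cdot2^\alpha|I|m^{-\alpha}\le2^{N+2}|I|m^{-\alpha}$. Divide by $F(0)=L|I|$. ∎

### C. The sharp rates

For the loss $|t|^p$, let $\Gamma_p(d)$ be the infimum of
$$
\sup_{\mathcal S\text{ of rank one}}\frac{F(0)-F(\mathcal S)}{F(0)}
$$
over all order-$N$ patterns of maximum average degree at most $d$ and all nonzero data. Since any residual can serve as data, this is the best gap that any rank-one method can guarantee, regardless of computing time. Define $\Gamma_p(d,n)$ in the same way, with side lengths at most $n$.

**Corollary 3 (Sharp gaps).** *For $N\ge3$, $0<p\le2$ and $d\ge1$,*
$$
\Gamma_p(d)=\Theta\big(d^{-\min\{N-1,\,p'\}}\big).
$$
*For $n\ge3$ and $d\le n^{1/N}$,*
$$
\Gamma_2(d,n)=\Theta\Big(\frac1{d\min\{d,\log n\}}\Big)
$$
*if $d\le\log n/\log\log n$ or $d\ge\log^4n$. Between these ranges the same formula holds up to a factor $O(\log\log n)$. Subroutines 1 and 2 attain the stated orders.*

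*Proof.* The lower bounds on $\Gamma$ follow from Theorems 1, 4 and 5, since $\Phi_p=O(d^{1+\beta})$ and $1+\beta=p'$.

For the upper bounds we may assume that $d$ is large. Apply Theorem 7 with $m=\lfloor d/(N(N+4))\rfloor$. The choice $L=m$ proves the first formula, because $1+\alpha=\min\{N-1,p'\}$.

For the second formula we have $\alpha=1$ and $m^{N-1}\le n^{1-1/N}$, so it suffices that $b^L\le n^{1/N}$. Let $c>0$ be small enough in terms of $N$. We may always take $b=16L^2$ and $L=\min\{m,\lfloor c\log n/\log\log n\rfloor\}$. If $d\ge\log^4n$, we may take $b=64$ and $L=\lfloor c\log n\rfloor$. ∎

For least squares with line search, the obstruction persists beyond the first iteration.

**Corollary 4 (Slow progress over many iterations).** *On the instance of Theorem 7 with $p=2$, HoMP-LS with any choice of atoms satisfies*
$$
F(\mathcal W^{(k)})\ge\Big(1-\frac{2^{N+4}k}{Lm}\Big)F(0).
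$$
*In particular, halving the cost can require order $d^2$ iterations.*

*Proof.* Take norms and inner products on $\Omega$, and put $\gamma=2^{N+2}/(Lm)$. Theorem 7, applied to all multiples of a rank-one $\mathcal S$, gives $|\langle\mathcal B,\mathcal S\rangle|\le\sqrt\gamma\,\|\mathcal B\|\|\mathcal S\|$.

Let $G=\|\mathcal B\|^2-\|\mathcal R^{(k)}\|^2$. Under exact line search, the squared norms of the $k$ rank-one increments sum to $G$. Hence
$$
G\le2\langle\mathcal B,\mathcal W^{(k)}\rangle\le2\sqrt\gamma\,\|\mathcal B\|\sqrt{kG},
$$
so $G\le4\gamma k\|\mathcal B\|^2$. For the last assertion take $L=m$. ∎

## VI. Conclusion

With atoms adapted to the observed positions, HoMP converges linearly for every continuous loss, at a rate governed by the maximum average degree of the pattern. For the losses $|t|^p$ with $0<p\le2$, we determined the best worst-case gap as a function of $d$, up to constants, in every order $N\ge3$. Its exponent changes form at $p=(N-1)/(N-2)$.

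Two questions remain open. The joint dependence on $d$ and $n$ for least squares is undetermined by a factor $\log\log n$ in a polylogarithmic range of $d$. For $p<2$ our sharp bounds concern the per-iteration inequality, which is the form studied in [1], and the best rate averaged over many iterations may be faster.
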